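# Dynamic Matching With Many Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matchmaker groups sequentially arriving players into games of $r$ teams of $n$. Skills lie in $[0,1]$ and may be chosen by an adaptive adversary. Each player costs $1$ per period of waiting and $\alpha\ge 4r$ per unit of imbalance. We show that the least worst-case cost per period exceeds the unavoidable $(rn-1)/2$ by $\Theta(r\log(\alpha/r))$, provided that $n\ge 4\log_2(\alpha/r)$ and $r\ge(\log\log(\alpha/r))^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The same order holds for fixed $r$ when $n\ge Cr\log\alpha$. For fixed $n$ the order is $r(\alpha/r)^{1/(n+1)}$. A patient policy attains all three. The main tool is a new sunflower bound: any family of more than $(C_\varepsilon(r+(\log 2k)^{1+\varepsilon}))^k$ sets of size $k$ contains a sunflower with $r$ petals.

Key words: dynamic matching; market design; worst-case analysis; sunflowers.

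## 1 Introduction

Every online team game has to decide how long to keep its players in a queue. A longer queue offers more ways to assemble teams of equal strength, but nobody in it is playing. The decision is hardest when ratings take many values, when a session has many teams, and when the population that shows up reacts to the matchmaking itself.

Wu [21] solves the problem exactly for two teams of $n$ players and two independently drawn skill types. The solution rests on the fact that any $2n+1$ such players contain a perfectly balanced game, so one spare player is enough. That paper names the restriction to two types as its main limitation. It also shows that there may be no equilibrium when arrivals respond to the policy.

This paper asks how many spare players are needed with $r$ teams, arbitrary skills in $[0,1]$, and no assumption on arrivals. Let $\alpha\ge4r$ be the price of imbalance and put $H=\log(\alpha/r)$. (All logarithms are to base 2.) Let $\Delta$ be the least worst-case cost per period, beyond the cost of simply filling the games. We show that if $n\ge4H$, then for every $\varepsilon\in(0,1]$,

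$$\frac{rH}{6}\le\Delta\le C_\varepsilon H\left(r+(\log H)^{1+\varepsilon}\right).$$

This determines $\Delta$ up to a constant factor as soon as $r\ge(\log H)^{1+\varepsilon}$. We also determine its order for fixed $r$ when $n\ge Cr\log\alpha$, and for fixed $n$ and all $r$. Each upper bound is attained by a natural extension of Wu's patient policy: fix a tolerance, and form a game as soon as one is balanced within it.

The main step is a result about set systems. A *sunflower with $r$ petals* consists of $r$ distinct sets whose pairwise intersections all coincide. Erdős and Rado [11] asked how many sets of size $k$ force one, and showed that $(r-1)^k$ do not. The best general bound we know of is $(Cr\log k)^k$, due to Bell, Chueluecha and Warnke [6], following [4, 13, 17]. For fixed $k$ and $r\to\infty$, the answer is asymptotic to $r^k$ [15]. We prove the bound

$$\left(C_\varepsilon\left(r+(\log 2k)^{1+\varepsilon}\right)\right)^k .$$

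So the answer is $(\Theta(r))^k$ whenever $r\ge(\log 2k)^{1+\varepsilon}$. The proof in [6] gives each petal its own random part of the ground set and pays a logarithm for every petal. Our proof pays a logarithmic term only once. It does not settle the Erdős–Rado conjecture for fixed $r$.

The trade-off between waiting and thickness is central to dynamic matching. Baccara, Lee and Yariv [5], Akbarpour, Li and Oveis Gharan [2] and Kanoria [14] study it for pairs with stochastic arrivals. Liu, Zhang and Zhang [16] evaluate a cost-balancing rule on one-versus-one matchmaking. Emek, Kutten and Wattenhofer [10] introduce matching with delays under adversarial arrivals, and Ahmadian et al. [1] also treat groups whose cost generalizes a distance. In our model, very different players can form a perfect game, so the structure that matters is additive.

A second related literature concerns equal subset sums. Among integers up to $K$, Erdős and Sárközy [12] find $r$ disjoint nonempty subsets with equal sizes and sums in any $O(r\log^2K)$ numbers. The bound of [6] lowers this to $O(r\log K\log\log K)$. The recent proof of the Erdős–Szemerédi sunflower conjecture by Bucić, He and Lee [9] gives $O(r^3\log(rK))$. We obtain

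$$O_\varepsilon\left(\left(r+(\log\log K)^{1+\varepsilon}\right)\log K\right)\quad\text{and}\quad O\left(r^2\log(rK)\right).$$

We also prescribe the size of the subsets, as matchmaking requires. For two subsets, prescribed sizes are studied by Ruzsa [18] and by Schoen and Shkredov [19].

## 2 Model

In each period $t=1,2,\ldots$ one player joins the pool, with an observed skill in $[0,1]$. The matchmaker may then form games. A game consists of $r\ge2$ disjoint teams of $n$ players, who leave the pool. Its *imbalance* $I$ is the largest team total minus the smallest. A game is *$\gamma$-fair* if $I\le\gamma$, and *exactly fair* if $I=0$.

A game costs $\alpha I$ for each of its $rn$ players, and waiting costs $1$ per player per period. Let $C_t$ be the total cost up to time $t$. Its waiting part equals the sum, over the first $t$ players, of the number of others that each finds in the pool on arrival. The model of [21] is the case $r=2$ with i.i.d. skills in $\{0,1\}$.

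An *arrival rule* $\mathcal A$ specifies the distribution of the next skill as a function of the whole past, including the games already formed. The $i$-th member of a game to arrive finds the previous $i-1$ waiting. So no policy $\mathcal R$ can have a long-run cost below $(rn-1)/2$ per period, and we study the excess

$$\Delta=\inf_{\mathcal R}\ \sup_{\mathcal A}\ \limsup_{t\to\infty}\frac{E(C_t)}{t}-\frac{rn-1}{2}.$$

The **patient policy with tolerance $\gamma$** forms a $\gamma$-fair game whenever the pool contains one, breaking ties arbitrarily, and otherwise waits. Throughout, $\alpha\ge4r$ and $H=\log(\alpha/r)\ge2$.

## 3 Near-Optimal Policy

We first reduce the upper bounds to a question about a single pool.

**Lemma 3.1.** *Suppose any $rn+R$ players contain a $\gamma$-fair game, where $R\ge0$ is an integer. Then on every arrival sequence, the patient policy with tolerance $\gamma$ satisfies*
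$$C_t\le t\left(\frac{rn-1}{2}+R+\alpha\gamma\right).$$

Proof of Lemma 3.1: At the end of period $u$, the pool size is less than $rn+R$ and congruent to $u$ modulo $rn$. So it is at most $R+((u-R)\bmod rn)$ when $u\ge R$, and at most $R$ before that. Sum over $0\le u<t$, and add at most $\alpha\gamma$ per player for imbalance. $\square$

For the lower bounds, the adversary keeps a set of awkward players in the pool.

**Lemma 3.2.** *Let $B$ be a multiset of positive skills. Suppose that every game made of a nonempty part of $B$ and any number of players of skill $0$ has imbalance at least $\gamma$. Then $\Delta\ge\min(|B|,\alpha\gamma)$.*

Proof of Lemma 3.2: If the pool lacks a member of $B$, send that member. Otherwise send a player of skill $0$. A game with a member of $B$ costs at least $\alpha\gamma$ per player in imbalance. In any other game, each player found all of $B$ on arrival, as well as the earlier members of that game. So every game accounts for a cost of at least $c=(rn-1)/2+\min(|B|,\alpha\gamma)$ per player. If $u$ players are unmatched at time $t$, then
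$$C_t\ge c(t-u)+u(u-1)/2\ge ct-(c+1)^2/2.\qquad\square$$

Our main example is the multiset $B_L$ with $\lfloor r/2\rfloor$ copies of each of $1,\frac12,\ldots,2^{-L}$. If the largest skill in a game is $2^{-i}$, then the total skill in that game is less than $r2^{-i}$. So one team has total less than $2^{-i}$, while another has at least $2^{-i}$. All totals are multiples of $2^{-L}$, so Lemma 3.2 applies with $\gamma=2^{-L}$.

We now turn to finding fair games. By the pigeonhole principle, many teams share the same total. The difficulty is to find $r$ of them that are disjoint.

Let $\Omega$ be a finite set. Write $\Omega_p$ for a random subset containing each element independently with probability $p$. A random set $S\subseteq\Omega$ is *$q$-spread* if $P(A\subseteq S)\le q^{|A|}$ for all $A\subseteq\Omega$.

The next lemma is a fractional form of Talagrand's discrete convexity conjecture [20], and we claim no originality for it. To our recollection, a version with $p=\beta$ appears in a recent preprint of C. Li on $p$-spread measures. We could not consult it, so we give a full proof.

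**Lemma 3.3.** *Let $S$ be $q$-spread, and let $p,\beta\in(0,1)$ satisfy $p\beta\ge q^2$. There is a coupling of $S$ with $W\sim\Omega_p$ and $W'\sim\Omega_\beta$ in which $S\subseteq W\cup W'$ always.*

Proof of Lemma 3.3: Consider families $\mathcal S,\mathcal W,\mathcal W'$, each with probability at least $2/3$ under the corresponding law. We first claim that they contain sets with $S\subseteq W\cup W'$.

Suppose not. Take $W,W'$ independent, and let $f,g$ be the indicators of $W\in\mathcal W$ and $W'\in\mathcal W'$. Put
$$\phi_a=1-\mathbf 1_{a\in W}/p,\qquad \psi_a=1-\mathbf 1_{a\in W'}/\beta,$$
and write $\phi_A,\psi_A$ for their products over $a\in A$. For every $S\in\mathcal S$, the variable $fg\prod_{a\in S}(1-\phi_a\psi_a)$ is identically zero, since an element outside $W\cup W'$ gives a zero factor. Taking expectations,
$$\sum_{A\subseteq S}(-1)^{|A|}E(f\phi_A)E(g\psi_A)=0.$$
Weight this by the probability of $S$, sum over $\mathcal S$, and isolate $A=\emptyset$:
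$$P(S\in\mathcal S)\,Ef\,Eg\le\sum_{A\ne\emptyset}q^{|A|}\,|E(f\phi_A)|\,|E(g\psi_A)|\le\sqrt{\operatorname{Var}f\,\operatorname{Var}g}\le\frac14 .$$
The middle step uses the Cauchy–Schwarz and Bessel inequalities. Indeed, for $A\neq\emptyset$ the functions $p^{|A|/2}\phi_A$ are orthogonal, with mean zero and norm at most $1$, and so are the $\beta^{|A|/2}\psi_A$. Since $(2/3)^3>1/4$, the claim follows.

Now place $N$ independent copies of $S$ on $N$ disjoint copies of $\Omega$. Their union is $q$-spread. Apply the claim to the three families of $N$-tuples whose empirical laws are within $N^{-1/3}$ of the laws of $S$, $\Omega_p$ and $\Omega_\beta$. These families have probability tending to $1$. For large $N$ we get such tuples with $S_i\subseteq W_i\cup W_i'$ for all $i$. Any limit point of the empirical laws of the triples $(S_i,W_i,W_i')$ is the required coupling. $\square$

If $p$ is much larger than $q$, the remainder $S\setminus W$ is much better spread than $S$. We would like to cover this remainder in turn, at a lower density. But it is only spread on average over $W$, and may not be spread given $W$. We therefore hide $W$ inside a dense random set $Y$ and condition on $Y$ alone. The following hypercontractive inequality, in the style of Bonami [7], limits what $Y$ reveals.

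**Lemma 3.4.** *Let $0<p\le1/2$, $p\le\nu\le1$ and $\theta=p/\nu$. Let $Y\sim\Omega_\nu$, and let $W$ keep each element of $Y$ independently with probability $\theta$. Suppose $0<\sigma\le1$, $U\ge1$ and $m\ge2$ satisfy*
$$U^\sigma\ge14/\nu^2,\qquad 48\,m\theta U\le\sigma\nu^2 .$$
*Then $\|E(f(W)\mid Y)\|_m\le\|f(W)\|_{1+\sigma}$ for every $f\ge0$.*

Proof of Lemma 3.4: Since $m\ge1+\sigma$, Minkowski's inequality lets us apply the bound one coordinate at a time. So let $\Omega$ have one element, with indicators $w$ and $y$.

Normalize $Ef=1$, and write $f=1+u(w-p)$ and $v=u(1-p)$. Since $f\geq0$, we have $v\ge-1$ and $|u|\le1/p$. Also $|u|\le2|v|$. The conditional expectation is $g=1+\theta u(y-\nu)\geq0$.

Clearly $\|g\|_m\le1+\theta|u|$. Hoeffding's lemma also gives $\|g\|_m\le\exp(m\theta^2u^2/8)$. Hence $\|g\|_m\le1+x$, where $x=\theta|u|\min(1,m\theta|u|)\le1/\nu$. It follows that
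$$\|g\|_m^{1+\sigma}\le(1+x)^2\le1+\frac{3x}{\nu}\le1+\frac{12p}{\nu^2}\,|v|\min(1,m\theta|v|).$$

On the other hand, let $h(v)=(1+v)^{1+\sigma}-1-(1+\sigma)v\ge0$. Then
$$Ef^{1+\sigma}=1+Eh(f-1)\ge1+p\,h(v).$$
We have $h''\ge\sigma/(2U)$ on $(-1,U]$. So for $v\le U$ we get $h(v)\ge\sigma v^2/(4U)\ge12m\theta v^2/\nu^2$. For $v\ge U$ we get $h(v)\ge v(U^\sigma-2)\ge12v/\nu^2$. In both cases $\|g\|_m^{1+\sigma}\le Ef^{1+\sigma}$. $\square$

We can now prove the key lemma. It says that adding a $q$-spread set to an already dense random set is worth only $O(q)$ in density. The size of the set enters only through the error term.

**Lemma 3.5.** *For every $\varepsilon\in(0,1/8]$ there is a constant $\Lambda$ with the following property. Let $S$ be $q$-spread, with $|S|\le k$ and $q\le\Lambda^{-1/\varepsilon}$. Put*
$$\delta=2\Lambda q,\qquad \eta=4k\,2^{-q^{4\varepsilon-1}} .$$
*If $1/4\le\rho\le1-\delta$ and $\Omega_\rho$ is independent of $S$, then every increasing family $\mathcal U$ satisfies*
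$$P(\Omega_\rho\cup S\in\mathcal U)\le P(\Omega_{\rho+\delta}\in\mathcal U)+\eta .$$

Proof of Lemma 3.5: We take $\Lambda$ sufficiently large in terms of $\varepsilon$, and proceed in two steps.

(I). *One round.* Let $\Lambda\le\lambda\le q^{-\varepsilon}$, and put
$$p=\lambda q,\quad \beta=q/\lambda,\quad q'=q/\sqrt\lambda,\quad \nu_0=\lambda^{-\varepsilon/20},\quad m=q^{4\varepsilon-1}.$$
Couple $(S,W,W')$ by Lemma 3.3, and let $Z\sim\Omega_{\nu_0}$ be independent of this triple. Then $Y=Z\cup W$ has law $\Omega_\nu$, where $1-\nu=(1-\nu_0)(1-p)$. We construct a set $S'\subseteq S$ that is $q'$-spread given $Y$ and satisfies
$$P(Z\cup S\subseteq Y\cup S')\ge1-2k2^{-m}.\tag{1}$$

Put $U=q^{-\varepsilon}$, and define $\sigma$ by $q^{-\sigma}=\lambda^{1/9}$. For large $\Lambda$ we have $p\le1/2$, $m\ge2$ and $1/\log(1/q)\le\sigma\le1/2$. Moreover,
$$U^\sigma=\lambda^{\varepsilon/9}\ge14/\nu_0^2,\qquad 48\,mpU/\nu_0^3\le48q^{3\varepsilon}\lambda^2\le48q^\varepsilon\le\sigma .$$
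Since $\nu\ge\nu_0$, Lemma 3.4 applies to $(W,Y)$. Since $\beta\ge q^2$, we also have
$$4\beta^{1-2\sigma}\le4q\lambda^{-5/9}\le q'.\tag{2}$$

Let $T=S\setminus W$, so that $T\subseteq W'$. For nonempty $A$, put
$$e_A=P(A\subseteq T)\le\beta^{|A|},\qquad f_A=P(A\subseteq T\mid W),\qquad g_A=P(A\subseteq T\mid Y).$$
Given $W$, the sets $T$ and $Y$ are independent, so $g_A=E(f_A\mid Y)$. As $0\le f_A\le1$, Lemma 3.4 gives
$$Eg_A^m\le e_A^{m/(1+\sigma)}\le e_A^{(1-\sigma)m}\le e_A\,\beta^{((1-\sigma)m-1)|A|}.$$
Call $A$ *heavy* if $g_A>(q')^{|A|}$. This event depends only on $Y$. By (2),
$$P(A\subseteq T,\ A\text{ heavy})\le\frac{Eg_A^m}{(q')^{(m-1)|A|}}\le e_A\left(4^{1-m}\beta^{\sigma(m-2)}\right)^{|A|}\le e_A2^{-m|A|}.$$
Sum over nonempty $A$. The probability that $T$ contains a heavy set is at most
$$\min\left(1,\ E(1+2^{-m})^{|T|}-1\right)\le2k2^{-m}.$$
Let $S'=\emptyset$ in that event, and $S'=T$ otherwise. Then $S'$ is $q'$-spread given $Y$, and (1) holds.

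(II). *Iteration.* Put $q_0=q$, $\lambda_\ell=2^\ell\Lambda$ and $q_{\ell+1}=q_\ell/\sqrt{\lambda_\ell}$. Then $q_\ell\le q\Lambda^{-\ell/2}$. For large $\Lambda$ we have $\Lambda\le\lambda_\ell\le q_\ell^{-\varepsilon}$ for all $\ell$, and
$$\sum_\ell\lambda_\ell^{-\varepsilon/20}\le\frac14,\qquad \sum_\ell\lambda_\ell q_\ell\le\delta,\qquad q_\ell^{4\varepsilon-1}\ge q^{4\varepsilon-1}+\ell .\tag{3}$$

Fix $J$. By (3), we can write $\Omega_\rho=Z^*\cup Z_0\cup\cdots\cup Z_{J-1}$ as a union of independent random sets of product form, where $Z_\ell$ has density $\lambda_\ell^{-\varepsilon/20}$.

Start with $S_0=S$. In round $\ell$, condition on $Y_0,\ldots,Y_{\ell-1}$. Apply (I) to the $q_\ell$-spread set $S_\ell$, with $\lambda=\lambda_\ell$ and $Z=Z_\ell$, using fresh randomness for the coupling. This produces $Y_\ell$ and $S_{\ell+1}$.

The conditional law of $Y_\ell$ does not depend on the earlier $Y$'s, so the $Y_\ell$ are independent. Thus $Y^*=Z^*\cup Y_0\cup\cdots\cup Y_{J-1}$ has law $\Omega_{\rho'}$ for some $\rho'\le\rho+\delta$. By (1) and (3),
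$$P(\Omega_\rho\cup S\subseteq Y^*\cup S_J)\ge1-\eta.$$
Finally, $P(S_J\ne\emptyset)\le|\Omega|q_J$, which tends to $0$ as $J\to\infty$. $\square$

**Theorem 3.6.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ such that the following hold for all $r\geq2$ and $k\geq1$, with*
$$\kappa=\kappa(r,k)=\left\lceil C_\varepsilon\left(r+(\log2k)^{1+\varepsilon}\right)\right\rceil .$$

*(a) If a family $\mathcal F$ of nonempty sets of size at most $k$ supports a $(1/\kappa)$-spread random set, then $\mathcal F$ has $r$ pairwise disjoint members.*

*(b) Any family of more than $\kappa^k$ sets of size $k$ contains a sunflower with $r$ petals.*

Proof of Theorem 3.6: (a) Let $S$ be the spread set. Apply Lemma 3.5 with $\varepsilon/8$ and $q=1/\kappa$, so that $\delta=2\Lambda/\kappa$ and $\eta=4k2^{-\kappa^{1-\varepsilon/2}}$. Since $(1+\varepsilon)(1-\varepsilon/2)\ge1$,
$$\kappa^{1-\varepsilon/2}\ge\sqrt{C_\varepsilon}\,\max(\sqrt r,\log2k).$$
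So for large $C_\varepsilon$ the lemma applies, and we have $2r\delta\le1/2$ and $2r\eta<1$.

Let $\Phi(X)$ be the largest number of pairwise disjoint members of $\mathcal F$ inside $X$. It is increasing, and $\Phi(X\cup S)\ge\Phi(X\setminus S)+1$. For $\rho\in[1/4,3/4]$ and every $j$,
$$\begin{aligned}
P(\Phi(\Omega_{\rho-\delta})\ge j)&\le P(\Phi(\Omega_\rho\setminus S)\ge j)+\eta\\
&\le P(\Phi(\Omega_\rho\cup S)\ge j+1)+\eta\\
&\le P(\Phi(\Omega_{\rho+\delta})\ge j+1)+2\eta .
\end{aligned}$$
The first line is Lemma 3.5 for the complement of $\Omega_\rho$ and the increasing family $\{X:\Phi(\Omega\setminus X)<j\}$. The third line is Lemma 3.5 for $\{X:\Phi(X)\ge j+1\}$.

Chain these inequalities for $j=0,\ldots,r-1$, with $\rho=1/4+(2j+1)\delta$. We obtain $P(\Phi(\Omega_{1/4+2r\delta})\ge r)\ge1-2r\eta>0$.

(b) This is the standard reduction. Let $\mathcal F$ be the family, and let $A$ be a maximal set contained in at least $\kappa^{-|A|}|\mathcal F|$ members. Since $|\mathcal F|>\kappa^k$, we have $|A|<k$. Pick a uniform member containing $A$ and delete $A$. By maximality the result is $(1/\kappa)$-spread, and (a) provides the petals. $\square$

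A sunflower of teams with equal totals gives a fair game only after its common part is deleted, and the teams may then be too small. The next lemma secures the exact team size. Call a size $j$ *feasible* in a pool if the pool contains $r$ disjoint sets of size $j$ with equal totals. Size $0$ is always feasible.

Part (b) builds on the linear-algebraic bound for the Sperner capacity of directed cycles; see Alon [3]. Part (c) is Ruzsa's argument [18] with $r$ sets in place of two. The pairing of complementary sizes also appears in [19].

**Lemma 3.7.** *Let players have integer ratings in $\{0,\ldots,K\}$. Size $n$ is feasible in every pool of at least*

*(a) $32n\,\kappa(r,n)$ players, if $K\ge4$ and $n\ge3\log K$;*

*(b) $2rn$ players, if $K\ge4$ and $n\ge C_0r\log(rK)$, where $C_0$ is an absolute constant;*

*(c) $4rn^3K^{1/n}$ players, for all $K,n\ge1$.*

Proof of Lemma 3.7: For (a) and (b), we show that in any pool of half the stated size, at most $n/2$ of the sizes $0,\ldots,n$ are infeasible. Given two disjoint such pools, some $j$ is then feasible in the first while $n-j$ is feasible in the second. Joining the teams finishes the proof.

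(a) Let $\kappa=\kappa(r,n)$, and take $M=16n\kappa$ players. Let $c_j$ be the largest number of $j$-subsets with a common total, and put $b_j=c_j/\kappa^j$, so that $b_0=1$. Call $j\in\{1,\ldots,n\}$ a *record* if $b_j\ge b_i$ for all $i<j$.

Suppose $j$ is a record, and take $c_j$ subsets of size $j$ with a common total. A set $A$ with $|A|\le j$ lies in at most $c_{j-|A|}\le\kappa^{-|A|}c_j$ of them. So a uniform choice among them is $(1/\kappa)$-spread, and $j$ is feasible by Theorem 3.6.

Double counting gives $jc_j\le Mc_{j-1}$. Hence the running maximum of the $b_j$ grows by a factor of at most $M/(j\kappa)$ at a record, and does not grow elsewhere. Also, the $n$-subsets have at most $nK+1\le2^n$ different totals. Therefore
$$\prod_{j\text{ record}}\frac{M}{j\kappa}\ge b_n\ge\frac{1}{2^n\kappa^n}\binom Mn\ge4^{-n}\prod_{j=1}^n\frac{M}{j\kappa}.$$
Each factor is at least $16$, so there are at most $n/2$ non-records.

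(b) Take $M=rn$ players. A vector $x\in\mathbb Z_r^M$ divides them into $r$ classes. Its *profile* lists the size and the total of each class. There are at most $N=((rn+1)(rnK+1))^r$ profiles, and $N<e^{n/8}/r$ if $C_0$ is large.

Let $\zeta=e^{2\pi i/r}$. Call a character $x\mapsto\zeta^{\xi\cdot x}$ *lopsided* if some residue occurs fewer than $n/2$ times in $\xi$. By Chernoff's bound, the fraction of lopsided characters is at most $re^{-n/8}<1/N$. So the most common profile has more vectors than there are lopsided characters. Hence some nonzero function $f$, supported on that profile, is orthogonal to all of them.

Fix $x$ with $f(x)\ne0$, and consider the polynomial
$$Q(z)=\sum_{D\subseteq\{1,\ldots,M\}}(-z)^{|D|}f(x+\mathbf 1_D)=\sum_\xi\hat f(\xi)\,\zeta^{\xi\cdot x}\prod_{a=1}^M(1-z\zeta^{\xi_a}).$$
We have $Q(0)\ne0$. Every nonzero term on the right is divisible by $(1-z^r)^d$, where $d=\lceil n/2\rceil$. A nonzero polynomial with a $d$-fold root at $1$ has at least $d+1$ nonzero coefficients. (Otherwise, applying $(z\,\partial_z)^i$ at $z=1$ for $i<d$ contradicts the invertibility of a Vandermonde matrix.)

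Each nonzero coefficient comes from a set $D$ for which $x$ and $x+\mathbf 1_D$ have the same profile. Put $D_i=\{a\in D:x_a=i\}$. In passing from $x$ to $x+\mathbf 1_D$, class $i$ loses $D_i$ and gains $D_{i-1}$. So the $r$ disjoint sets $D_i$ have equal sizes and equal totals, and $|D|/r$ is feasible. Thus at most $n-d\le n/2$ sizes are infeasible.

(c) Let the ratings be $g_1,\ldots,g_M$, with $M\ge4rn^3K^{1/n}$. Let $f_j(x)$ count the ordered $j$-tuples of players with total $x$, allowing repetitions, and put $D=\|f_n\|_2^{1/n}$. Parseval's identity and Hölder's inequality give $\|f_j\|_2\le D^j$ for $j\le n$. Cauchy–Schwarz gives
$$D^2\ge M^2/(nK+1)^{1/n}\ge2rn^3M.$$

Suppose $n$ is infeasible. For each $x$, take a maximal disjoint family of $n$-subsets with total $x$. Its union $V_x$ has fewer than $rn$ players and meets every such subset. Every tuple counted by $f_n(x)$ meets $V_x$ or repeats a player, so
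$$f_n(x)\le n\sum_{a\in V_x}f_{n-1}(x-g_a)+\binom n2\sum_af_{n-2}(x-2g_a),$$
where the last term is absent if $n=1$. Apply Cauchy–Schwarz to the first sum, take norms, and divide by $D^n$:
$$1\le\sqrt{\frac{rn^3M}{D^2}}+\frac{n^2M}{2D^2}\le\frac1{\sqrt2}+\frac18 .$$
This is a contradiction. $\square$

Large games can be assembled from small ones, so the number of spare players need not grow with $n$.

**Lemma 3.8.** *Let $K\ge4$ be an integer, and let $(j,R)$ be either of the pairs*
$$j=\lceil3\log K\rceil,\ \ R=64j\,\kappa(r,2j);\qquad\qquad j=\lceil C_0r\log(rK)\rceil,\ \ R=4rj.$$
*If $n\ge j$, then any $rn+R$ players with ratings in $\{0,\ldots,K\}$ contain an exactly fair game, and any $rn+R$ players with skills in $[0,1]$ contain a $(2j/K)$-fair game.*

Proof of Lemma 3.8: Write $n$ as a sum of integers in $[j,2j)$. Using Lemma 3.7, remove exactly fair games with these team sizes, one at a time. This is possible because at least $R$ players always remain. Joining the pieces proves the first claim.

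For the second, give a player of skill $x$ the rating $\lfloor Kx\rfloor$. Each piece is then $(2j/K)$-fair. When joining two pieces, pair the teams of one in increasing order of total with the teams of the other in decreasing order. The difference between two new totals is a sum of two numbers of opposite signs, each at most $2j/K$ in absolute value. So the union is again $(2j/K)$-fair. $\square$

Taking $n=j$ gives the two equal-sum bounds stated in the introduction. Conversely, exact fairness requires $R\ge\lfloor r/2\rfloor\log K$. To see this, take $L=\lfloor\log K\rfloor$, multiply $B_L$ by $2^L$, and add $rn-1$ players of rating $0$.

We can now bound the optimal cost.

**Theorem 3.9.** *Let $r\ge2$, $\alpha\ge4r$, $H=\log(\alpha/r)$ and $\varepsilon\in(0,1]$. There are an absolute constant $C$ and a constant $C'_\varepsilon$ such that:*

*(a) For every $n$, $\ \Delta\ge rH/6$.*

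*(b) If $n\ge4H$, then $\Delta\le C'_\varepsilon H\left(r+(\log H)^{1+\varepsilon}\right)$.*

*(c) If $n\ge Cr\log\alpha$, then $\Delta\le Cr^2\log\alpha$.*

*(d) For every $n$, $\ \frac18\,r(\alpha/r)^{1/(n+1)}\le\Delta\le10n^3\,r(\alpha/r)^{1/(n+1)}$.*

*Each upper bound is achieved on every arrival sequence by a patient policy whose tolerance depends only on $r$, $n$ and $\alpha$.*

Proof of Theorem 3.9: (a) Apply Lemma 3.2 to $B_L$ with $L=\lfloor H/2\rfloor$. We have $|B_L|\ge rH/6$ and $\alpha2^{-L}\ge r2^{H/2}\ge rH/2$.

(b) and (c). Take $K=\lceil\alpha/r\rceil$, and use the first pair in Lemma 3.8 for (b) and the second for (c). The hypotheses give $n\ge j$. The tolerance $\gamma=2j/K$ satisfies $\alpha\gamma\le2jr\le R$. By Lemma 3.1, $\Delta\le2R$, which gives the stated bounds.

(d) Put $x=(\alpha/r)^{1/(n+1)}$ and $K=\lceil x^n\rceil$. Round skills as in Lemma 3.8. By Lemma 3.7(c), any $\lceil8rn^3x\rceil$ players contain an $(n/K)$-fair game. Since $\alpha n/K\le nrx$, Lemma 3.1 gives the upper bound.

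If $x<2$, the lower bound follows from (a). Otherwise, choose a prime $b\in[x/2,x]$. By Bose and Chowla [8], there are $b$ integers in $[0,b^n)$ such that distinct multisets of $n$ of them have distinct sums. Translate them so that the least is $0$, and divide by $b^n$. Let $B$ contain $r-1$ copies of each nonzero value.

A game that uses $B$ cannot have $r$ identical teams, so its imbalance is at least $b^{-n}$. Lemma 3.2 gives $\Delta\ge\min((r-1)(b-1),\alpha b^{-n})\ge rx/8$. $\square$

Three consequences stand out. First, a little patience buys an exponential improvement. The greedy policy forms a game whenever $rn$ players are present. It pays an excess of $\alpha$ if every batch has one player of skill $1$ and all others of skill $0$. When $n\ge4H$ and $r\ge(\log H)^{1+\varepsilon}$, the patient policy pays $\Theta_\varepsilon(r\log(\alpha/r))$ in the worst case, and no policy has a better order.

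Second, in the same range, its long-run total cost on every arrival sequence is within a factor $1+O_\varepsilon(H/n)$ of the hindsight optimum. So when $n$ is much larger than $H$, forecasting arrivals has little value.

Third, team size matters for the form of the answer. For fixed $r$, the excess is a power of $\alpha$ when $n$ is fixed, but is only logarithmic once $n\ge Cr\log\alpha$.

## 4 Discussion

In practice, Theorem 3.9 lets a game company choose a tolerance without estimating the skill distribution. The guarantee holds on every arrival sequence, so it survives any response of the player base to the policy. The company need not keep changing its rule as the population shifts. For integer ratings and large enough teams, Lemma 3.8 also says how large a pool ensures a perfectly balanced game.

The results have limits. The constant $C_\varepsilon$ from our proof is very large, so Theorem 3.9(b) describes an order of growth and does not prescribe a queue length. We control average waiting, and an individual may wait much longer. We do not address the computational cost of finding a fair game. Our lower bounds use arrivals that react to the pool, and a particular i.i.d. population may be cheaper to serve.

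Two ranges remain open. For large teams, we have not determined the order of $\Delta$ when $r$ grows but stays below every power $(\log H)^{1+\varepsilon}$. We conjecture that it is $\Theta(rH)$ there too. When $n$ grows but is small compared with $H$, the two sides of Theorem 3.9(d) differ by a factor of order $n^3$.
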